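\documentclass[a4paper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear]{natbib}
\usepackage{bm}
\usepackage[colorlinks,citecolor=blue,urlcolor=blue]{hyperref}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\AP}{{\sf AP}}
\newcommand{\AC}{{\sf AC}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\gcal}{\gamma^{\mathrm{cal}}}
\newcommand{\gcon}{\gamma^{\mathrm{con}}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}[section]
\newtheorem{assumption}{Assumption}
\numberwithin{equation}{section}

\begin{document}

\title{\bf Joint pricing and inventory control with Brownian motion demand, a fixed ordering cost and a long lead time}
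\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study a continuous-review inventory system with price-dependent Brownian demand, backlogging, a fixed ordering cost and a lead time $L$, under the average profit criterion. Prices lie in a bounded interval, the variance of demand is constant, and the holding/shortage cost is convex and polynomially bounded. We prove that a cyclic delivery calendar, fixed in advance and combined with dynamic pricing, comes within $O(1/L)$ of the optimal profit. Among policies with a single lot size, ordering a constant quantity at equal intervals is optimal up to $O(1/L)$.

Without a fixed cost, constant orders are known to be asymptotically optimal among all policies in periodic-review models. We show that with a fixed cost they can be arbitrarily bad. For every $J$ there is an instance, with a steep holding/shortage cost, in which an irregular calendar keeps almost all of the largest possible revenue as profit, while for all long lead times every policy with at most $J$ lot sizes loses money. This includes every $(s,S)$ policy on the inventory position, whatever its prices. Constant orders also fail to be asymptotically optimal in a lost-sales system with linear costs, two demand sizes and a small fixed cost.
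\end{abstract}

\section{Introduction}

Most models that combine dynamic pricing with a fixed ordering cost let orders arrive instantly. If the price is fixed, little is lost by this. One passes to the inventory position, and an $(s,S)$ policy remains optimal; see \cite{BS1995} for Brownian demand. Dynamic pricing breaks this reduction. Demand during the lead time depends on the prices charged, and these depend on when each outstanding order will arrive. The state of the system is then the whole pipeline. In this paper, we ask what takes the place of the $(s,S,\bm p)$ policy when the lead time is long.

The theory for zero lead time is well developed. \cite{FH1999} proves the optimality of base-stock list price policies when there is no fixed cost, and \cite{CSL2004} proves the optimality of $(s,S,\bm p)$ policies over an infinite horizon when there is one. \cite{Yao2017} obtains an optimal $(s,S,\bm p)$ policy for Brownian demand, assuming that a free boundary problem has a solution. \cite{CY2018} proves the existence of such a solution in a related model. Less is known for positive lead times. Without a fixed cost, \cite{PCF2012} derives monotonicity properties of optimal policies and \cite{BLS2016} proposes a heuristic. \cite{XZZ2019} treats a Brownian storage model with delayed orders, immediate disposal and proportional adjustment costs.

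For long lead times a simple principle has emerged: order a constant quantity at equal intervals. \cite{GKLSS2016} proves that this is asymptotically optimal in the lost-sales model, and \cite{XG2016} shows that the gap decays exponentially. \cite{CSX2024} proves that constant orders with dynamic pricing are asymptotically optimal in a periodic-review pricing and inventory model. These results concern convex models, in which replacing a sequence of orders by its average does no harm. A fixed cost rules out this step, because averaging increases the number of orders. The natural guess is that the principle survives in the form of the economic order quantity rule, with one lot of size $Q$ every $T$ units of time.

We test this guess in the model of \cite{Yao2017} with a lead time added. The guess has two parts: orders need not react to demand, and they may be taken equal and equally spaced. We show that the first part is true and the second is false.

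The work closest to our positive result is \cite{BCLS2023}. For Markov decision processes with one immediate and one delayed control, it proves that periodic open-loop choices of the delayed control are asymptotically optimal if costs are uniformly bounded and the process mixes quickly. It also treats convex models. The idea of repeating one block of orders appears there, and the idea of conditioning on the pipeline appears in \cite{GKLSS2016}. Our costs are neither bounded nor convex, and we assume no mixing. Our comparison of calendars with equal lots is in the spirit of the regularity theorem of \cite{Hajek1985}. It takes maxima and minima of translates, a device from Aubry--Mather theory \citep{ALD1983}.

This paper makes three contributions. First, we prove that cyclic calendars with dynamic pricing are within $O(1/L)$ of optimal, and that constant orders are within $O(1/L)$ of the best policy with a single lot size. This needs a convex, polynomially bounded holding/shortage cost, but no concavity of revenue. Second, we construct instances, with steep holding/shortage costs, in which an irregular calendar is nearly perfect and every policy with a prescribed number of lot sizes performs arbitrarily badly. So neither $(s,S,\bm p)$ policies nor constant orders have any general profit guarantee. Third, we show that constant orders can fail without steep costs or pricing: for a small fixed cost, they are not asymptotically optimal in a lost-sales system with linear costs and two demand sizes.

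The paper is organized as follows. Section \ref{sec:model} gives the model and the main results. Section \ref{sec:upper} bounds the profit of any policy by that of a calendar, and Section \ref{sec:equal} treats calendars with a given lot size. Section \ref{sec:irregular} constructs the irregular calendars and the instances that need them. Section \ref{sec:lost} treats lost sales, and Section \ref{sec:conclusion} concludes. We write $z^+=\max\{z,0\}$ and $z^-=\max\{-z,0\}$, and $\|z\|$ for the distance from $z$ to the nearest integer. Throughout, $\alpha=(\sqrt5-1)/2$.

\section{Model and main results}
\label{sec:model}

\subsection{Model}

Let $B$ be a standard Brownian motion. The filtration $\{\F_t\}$ is generated by $B$, the null sets, and an independent uniform random variable that is $\F_0$-measurable and allows randomization. A \emph{pricing strategy} is a progressively measurable process $\{p_t\}$ with values in $[\underline p,\bar p]$, where $0\le\underline p<\bar p$. Demand up to time $t$ is $\int_0^t\mu(p_u)\dd u+\sigma B_t$, where $\sigma>0$.

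Lots $\xi_i>0$ are delivered at times $0<\tau_1\le\tau_2\le\cdots$, with finitely many in each bounded interval. For an interval $I$, let $Y(I)$ be the quantity and $N(I)$ the number of lots delivered in $I$, and put $Y_t=Y(0,t]$. The lead time $L>0$ is expressed by the following requirement: for every $t$, the dates and sizes of the lots delivered in $(0,t]$ are $\F_{(t-L)^+}$-measurable. In particular, the firm chooses its initial pipeline at time $0$. A \emph{policy} consists of such a delivery sequence and a pricing strategy, and $\Phi_L$ denotes the set of all policies.

Excess demand is backlogged, so the inventory level starting from $x$ is
\[
Z_t=x+Y_t-\int_0^t\mu(p_u)\dd u-\sigma B_t .
\]
The holding/shortage cost accrues at rate $h(Z_t)$. A lot of size $\xi$ costs $K+k\xi$, where $K>0$ and $k>0$. The average profit of a policy $\phi$ is
\[
\AP(x,\phi)=\liminf_{t\to\infty}\frac1t\,
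\E\Big[\int_0^t\big[p_u\mu(p_u)-h(Z_u)\big]\dd u-KN(0,t]-kY_t\Big].
\]

\begin{assumption}\label{ass:mu}
The function $\mu:[\underline p,\bar p]\to(0,\infty)$ is continuous and strictly decreasing.
\end{assumption}

\begin{assumption}\label{ass:h}
The function $h$ is convex and polynomially bounded, $h(0)=0$, and $h(z)>0$ for $z\ne0$.
\end{assumption}

These assumptions are weaker than those of \cite{Yao2017}, and they allow linear holding and shortage costs. With $d=\min\{h(1),h(-1)\}$, convexity gives
\begin{equation}\label{eq:hgrowth}
h(z)\ge d(|z|-1),\qquad h(\pm z')-h(\pm z)\ge d(z'-z)\quad\text{for }z'\ge z\ge1,
\end{equation}
where the first inequality holds for all $z\in\R$.

We take the demand rate $\mu_t=\mu(p_t)$ as the control. It ranges over $[\underline\mu,\bar\mu]=[\mu(\bar p),\mu(\underline p)]$. Let $\bar r=\max_p p\mu(p)$, and define $c(\mu(p))=\bar r-p\mu(p)\in[0,\bar r]$. Then $\AP=\bar r-\AC$, where
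\[
\AC=\limsup_{t\to\infty}\frac1t\,\E\Big[\int_0^t\big[h(Z_u)+c(\mu_u)\big]\dd u+KN(0,t]+kY_t\Big]
\]
is the \emph{average cost}.

\subsection{Main results}

A \emph{cyclic calendar} is a deterministic delivery sequence obtained by repeating the deliveries in some interval $(0,P]$ with period $P$. The \emph{constant-order calendar} $(Q,T)$ delivers one lot of size $Q$ at each of the times $T,2T,\ldots$. A calendar is feasible for every lead time, and the prices used with it may react to demand.

A policy \emph{uses at most $J$ lot sizes} if, almost surely, the lots delivered after some deterministic time take at most $J$ distinct values. It is \emph{equally spaced} if, almost surely, the delivery dates after some deterministic time form an arithmetic progression. An $(s,S)$ policy on the inventory position uses one lot size. Indeed, demand is continuous, so every order after the first has size $S-s$.

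Fix $x$. We consider the supremum of the average profit over four classes of policies, with arbitrary pricing strategies in each:
\[
\begin{array}{ll}
\gamma_L:\ \text{all of }\Phi_L, & \gcal:\ \text{cyclic calendars},\\[2pt]
\gamma_{L,1}:\ \text{policies in $\Phi_L$ with one lot size},\qquad & \gcon:\ \text{constant-order calendars}.
\end{array}
\]

\begin{theorem}\label{thm:positive}
Under Assumptions \ref{ass:mu} and \ref{ass:h}, there is a constant $C$, independent of $L$, such that for all $L>0$,
\begin{itemize}
\item[(1)] $0\le\gamma_L-\gcal\le C/L$;
\item[(2)] $0\le\gamma_{L,1}-\gcon\le C/L$.
\end{itemize}
\end{theorem}

Thus constant orders are asymptotically optimal exactly when $\gcon=\gcal$. The next theorem shows how far apart these numbers can be.

\begin{theorem}\label{thm:negative}
Let $J\ge1$ be an integer, $\varepsilon\in(0,1)$ and $L_0>0$. There is an instance satisfying Assumptions \ref{ass:mu} and \ref{ass:h}, with largest revenue rate $\bar r\le1$, such that for every initial level $x$:
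\begin{itemize}
\item[(1)] some cyclic calendar, with a suitable pricing strategy, has average profit at least $1-\varepsilon$;
\item[(2)] for every $L\ge L_0$, every policy in $\Phi_L$ that uses at most $J$ lot sizes, or is equally spaced, has average profit at most $-1/\varepsilon$.
\end{itemize}
In this instance $\mu(p)=1/(p+\lambda_0)$ with $\lambda_0>0$, and $h$ is strictly convex, continuously differentiable and piecewise quadratic.
\end{theorem}

\begin{remark}
The demand curve is that of Example 1 in \cite{Yao2017}, and the instance meets the standing assumptions of that paper on $\mu$ and $h$. The policies in part (2) may use the entire history of demand and the entire pipeline. The theorem is a worst-case statement: the instance has a small variance, a wide price range and a very steep $h$.
\end{remark}

To see that steep costs are not the only cause of failure, consider the following \emph{lost-sales system}, which starts empty and has no pricing. Customers arrive as a Poisson process of rate $1$. Each independently demands $1$ or $\alpha$, with probability $1/2$ each, and is served as far as stock allows. The rest of the demand is lost at a cost $b>1$ per unit. Holding costs $1$ per unit per unit of time, and each order costs $K$.

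\begin{theorem}\label{thm:lost}
In this lost-sales system there are positive constants $g_0,c_1,c_2,K_0$, depending only on $b$, such that the following holds for $0<K\le K_0$. Every constant-order calendar has average cost at least $g_0+c_1K^{3/4}$, and some cyclic calendar has average cost at most $g_0+c_2K^{4/5}$. Hence, for every sufficiently small $K>0$, constant orders are not asymptotically optimal as $L\to\infty$.
\end{theorem}

We now explain why irregular calendars help. Suppose that it is very expensive to exceed some high inventory level. The firm resists this by cutting the price, so the level is reached only through an unusual run of low demand. The most likely such run has a definite length $a$. The expected cost therefore depends on the largest quantity delivered in a window of length $a$. Several expensive levels give several window lengths, and the firm wants deliveries to be nearly constant over windows of each length. A constant-order calendar achieves this for free only if $T$ divides all the lengths. If the lengths are incommensurable, it must use very small lots. An irregular calendar can do much better.

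\begin{example}
In each unit of time, deliver lots of sizes $\frac19,\frac29,\frac39,\frac29,\frac19$ at the dates $0,\alpha,2\alpha,3\alpha,4\alpha$ modulo $1$. Every window of length $1$ receives $1$, and every window of length $\alpha$ receives $\frac59$ or $\frac69$. Lemma \ref{lem:calendar} extends this to any Fibonacci number $n\ge2$: with $2n-1$ deliveries per unit of time, the quantity in a window of length $\alpha$ varies by only $n^{-2}$. A constant-order calendar that delivers $1$ in every unit window needs $n^2$ deliveries per unit of time to do as well.
\end{example}

\section{Upper bound}
\label{sec:upper}

In this section, we show that the profit of any policy is at most $C/L$ above that of some calendar. Given deterministic deliveries $Y$, we call
\[
Z_t=Z_0+Y_t-\int_0^t\mu_u\dd u-\sigma B_t
\]
a \emph{path for $Y$} if $\{\mu_t\}$ is progressively measurable with values in $[\underline\mu,\bar\mu]$, and $Z_0$ is integrable and $\F_0$-measurable. Every Borel feedback rule $\mu_t=f(t,Z_t)$ defines a path. This is because an equation with bounded Borel drift and constant nonzero diffusion coefficient has a unique strong solution \citep{Ver1981}. We often use the formula
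\begin{equation}\label{eq:sup}
\PP\Big(\sup_{u\ge0}(\sigma B_u-\theta u)>v\Big)=e^{-2\theta v/\sigma^2},\qquad \theta>0,\ v\ge0.
\end{equation}

\begin{lemma}\label{lem:sort}
Let $X^j_t=X^j_0+\int_0^t\mu^j_u\dd u$, $j=1,\ldots,n$, where the rates $\mu^j$ are bounded. Let $X^{(1)}_t\le\cdots\le X^{(n)}_t$ be these values in increasing order, with ties broken by index, and let $\mu^{(j)}_t$ be the rate of the process in position $j$ at time $t$. Then $X^{(j)}_t=X^{(j)}_0+\int_0^t\mu^{(j)}_u\dd u$. In particular, the median of three paths for $Y$ is a path for $Y$.
\end{lemma}
\begin{proof}
Each $X^{(j)}$ is Lipschitz, and two Lipschitz functions have the same derivative almost everywhere on the set where they agree.
\end{proof}

The next lemma lets us ignore initial levels. Its proof is in Appendix \ref{app}.

\begin{lemma}\label{lem:initial}
If a cyclic calendar has a path with average cost $g<\infty$, then for each $x$ it has a path starting from $x$ with average cost at most $g$.
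\end{lemma}

\begin{proposition}\label{prop:upper}
For each $G>0$ there is a constant $C$ with the following property. If $L\ge C$ and $\phi\in\Phi_L$ has $\AC(x,\phi)\le G$, then some cyclic calendar has a path with average cost at most $\AC(x,\phi)+C/L$. If $\phi$ uses one lot size, all lots in this calendar are equal.
\end{proposition}

The calendar repeats one realized stretch of the deliveries of $\phi$. The difficulty is to join consecutive copies at a cost that is bounded in $L$. The stretch ends at a random level, and prices can move the inventory only at bounded speed.

\begin{proof}
Constants below depend only on the model and $G$, and $C$ may change from line to line. We take $L$ large.

\medskip\noindent\emph{Step 1: choosing the stretch.}
Put $n=\lfloor L\rfloor$, $g=\AC(x,\phi)+1/L$ and $G_1=2(G+1)\ge2g$. For infinitely many $j$, the expected cost of $\phi$ on $(jn,(j+1)n]$ is less than $gn$. Take such a $j$, large enough that any restriction on lot sizes is in force. The deliveries in this interval are $\F_{jn}$-measurable. Fix a history up to time $jn$ for which the conditional expected cost is at most $gn$ and the restriction holds. After a time shift, we have a path on $[0,n]$ with deterministic deliveries. Let $\mathcal C(s,t]$ be its expected cost on $(s,t]$, so that $\mathcal C(0,n]\le gn$.

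Choose integers $0\le t_0\le t_1\le n$ that minimize $\mathcal C(t_0,t_1]-G_1(t_1-t_0)$, and let $P=t_1-t_0$. The minimum is at most $(g-G_1)n$. Since costs are nonnegative,
\begin{equation}\label{eq:block}
P\ge n/2\qquad\text{and}\qquad\mathcal C(t_0,t_1]\le gP.
\end{equation}
By minimality, $\mathcal C(t_0,t_0+i]\le G_1i$ and $\mathcal C(t_1-i,t_1]\le G_1i$ for $i=0,\ldots,P$.

Shift $t_0$ to the origin, and treat the earlier noise as initial randomization. We obtain deterministic deliveries $Y$ on $(0,P]$ and a path $Z$ for them, with rate $\mu_t$. Write
\[
m_t=\E Z_t,\qquad\zeta_t=\E|Z_t|,\qquad\hat\mu_t=\E\mu_t,\qquad \ell_t=\min\{t,P-t\}.
\]
The bounds at the two ends and \eqref{eq:hgrowth} give a constant $C_0$ with
\begin{equation}\label{eq:zeta}
\int_0^u\zeta_t\dd t\le C_0(1+u),\qquad\int_{P-u}^P\zeta_t\dd t\le C_0(1+u)\qquad\text{for }0\le u\le P.
\end{equation}
They also show that $Y(0,1]$ and $Y(P-1,P]$ are at most $G_1/k$. Together with \eqref{eq:zeta}, this gives $\zeta_0,\zeta_P\le C$.

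The function $m_t+\bar\mu t$ is nondecreasing. Extend $m$, for the moment, by the constants $m_0$ and $m_P$ outside $[0,P]$. Then, for every $r>0$,
\[
|m_t|\le\bar\mu r+\frac1r\int_{t-r}^{t+r}|m_u|\dd u\le\bar\mu r+\frac{C(1+\ell_t+r)}r.
\]
Taking $r=\sqrt{1+\ell_t}$ yields
\begin{equation}\label{eq:mean}
|m_t|\le C\sqrt{1+\ell_t}.
\end{equation}

\medskip\noindent\emph{Step 2: the price has room to move in both directions.}
Define
\[
S^+(s,t)=\int_s^t(\bar\mu-\hat\mu_u)\dd u,\qquad S^-(s,t)=\int_s^t(\hat\mu_u-\underline\mu)\dd u.
\]
The random variable $V=\int_s^t(\bar\mu-\mu_u)\dd u$ is nonnegative and has mean $S^+(s,t)$. Because $Y$ is deterministic,
\[
\sigma(B_t-B_s)=(V-\E V)-(Z_t-m_t)+(Z_s-m_s).
\]
Take expected absolute values, and argue in the same way for $S^-$. This gives
\[
S^\pm(s,t)\ge\sigma\sqrt{(t-s)/(2\pi)}-\zeta_s-\zeta_t.
\]
Choose $a$ with $\sigma\sqrt{a/(2\pi)}=2C_0+1$. For $u\ge a$, put $t=s+a$ and integrate over $s\in[0,u-a]$. By \eqref{eq:zeta},
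\[
aS^\pm(0,u)\ge(2C_0+1)(u-a)-2C_0(1+u).
\]
The other end is treated in the same way. With $\delta=1/a$, we obtain
\begin{equation}\label{eq:slack}
S^\pm(0,u)\ge\delta u-C,\qquad S^\pm(P-u,P)\ge\delta u-C\qquad\text{for }0\le u\le P.
\end{equation}

\medskip\noindent\emph{Step 3: a stable path for the calendar.}
Repeat the deliveries with period $P$. Extend $m,\zeta,\hat\mu$ and $\ell$ periodically from $[0,P)$, so that $\ell_t$ is the distance from $t$ to $P\Z$. For large $P$,
\begin{equation}\label{eq:slack2}
S^\pm(s,t)\ge\tfrac\delta2(t-s)-C_1(1+\ell_t)\qquad\text{for all }0\le s\le t.
\end{equation}
When $t\in P\Z$, this follows by adding \eqref{eq:slack} over cycles. In general it is trivial if $t-s\le\ell_t$. Otherwise we move $t$ to the nearest multiple of $P$, which changes $S^\pm$ by at most $\bar\mu\ell_t$.

Let $M$ be the path for the calendar with $M_0=m_0$ and rate $(\hat\mu_t+\mu^*_t)/2$. Here $\mu^*_t=\bar\mu$ if $M_t>m_t$, and $\mu^*_t=\underline\mu$ otherwise. Within a cycle, $U=M-m$ satisfies
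\[
\mathrm dU_t=-\tfrac12(\mu^*_t-\hat\mu_t)\dd t-\sigma\dd B_t.
\]
At multiples of $P$ it jumps by at most $C$ in absolute value. Suppose that $U_t>0$, and let $s=\sup\{u\le t:U_u\le0\}$. For any $\theta\in(0,1/2]$,
\[
U_t\le C\Big(1+\frac{t-s}P\Big)-\theta S^+(s,t)-\sigma(B_t-B_s).
\]
If $U_t<0$, the symmetric bound holds with $S^-$. Fix $\theta$ with $\theta C_1\le\delta/32$, and let $P$ be so large that $C/P\le\theta\delta/4$. Then \eqref{eq:mean} and \eqref{eq:slack2} give
\begin{equation}\label{eq:M}
|M_t|\le\frac{\delta\ell_t}{16}+C+\Xi_t,\qquad
\Xi_t=\sup_{0\le s\le t}\Big\{\sigma|B_t-B_s|-\frac{\theta\delta}4(t-s)\Big\}.
\end{equation}
By \eqref{eq:sup}, $\PP(\Xi_t>v)\le2e^{-v/C}$ for all $t$ and $v\ge0$.

\medskip\noindent\emph{Step 4: joining the copies.}
In the cycle $[iP,(i+1)P]$, let $Z$ now denote a copy of the path from Step 1. It is driven by $B_{iP+\cdot}-B_{iP}$ and has fresh initial randomization. We confine it to a band around $M$ that closes at both ends of the cycle. Let $\kappa$ be $\F_0$-measurable, uniform on $[1/4,1/2]$, and independent of everything else. Put
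\[
A^\pm_t=\min\big\{S^\mp(iP,t),\,S^\pm(t,(i+1)P)\big\},\qquad
\overline Z_t=M_t+\kappa A^+_t,\qquad\underline Z_t=M_t-\kappa A^-_t.
\]
The rates of $\overline Z$ and $\underline Z$ have the form $\frac12\mu^*_t+(\frac12-\kappa)\hat\mu_t+\kappa\mu''$ with $\mu''\in\{\underline\mu,\bar\mu\}$. Hence both are paths. By Lemma \ref{lem:sort}, so is the median $Z'$ of $\underline Z,Z,\overline Z$. It equals $M$ at both ends of each cycle. The pieces therefore form one path $Z'$ for the calendar, whose rate we denote by $\mu'$.

It remains to bound the extra cost
\[
e_t=h(Z'_t)+c(\mu'_t)-h(Z_t)-c(\mu_t).
\]
Let $\mathcal G_t=\{\Xi_t\le\delta\ell_t/16\}$ if $\ell_t\ge\ell^*$, and let $\mathcal G_t=\emptyset$ otherwise. By \eqref{eq:slack} and \eqref{eq:M}, we can choose the constant $\ell^*\ge1$ so that, on $\mathcal G_t$ and for every $\kappa$,
\[
A^\pm_t\ge\delta\ell_t/2\qquad\text{and}\qquad\min\{\overline Z_t,-\underline Z_t\}\ge\delta\ell_t/16\ge1.
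\]

The value $Z'_t$ always lies between $M_t$ and $Z_t$, so $e_t\le\bar r+h(M_t)$. The polynomial bound on $h$ and the exponential tail of $\Xi_t$ then give
\[
\E[e_t;\mathcal G_t^c]\le C(1+\ell_t)^{-2}.
\]

Next consider $\mathcal G_t$. If $\underline Z_t\le Z_t\le\overline Z_t$, then $e_t=0$, except for a null set of times. If $Z_t>\overline Z_t$, then \eqref{eq:hgrowth} gives
\[
e_t\le\bar r-d(Z_t-\overline Z_t)\le\bar r\,1_{\{0<Z_t-\overline Z_t<\bar r/d\}}.
\]
The event in the indicator requires $Z_t\ge\delta\ell_t/16$. Given everything except $\kappa$, it confines $\kappa$ to an interval of length $\bar r/(dA^+_t)\le C/\ell_t$. The case $Z_t<\underline Z_t$ is symmetric. By Markov's inequality,
\[
\E[e_t;\mathcal G_t]\le C\zeta_t(1+\ell_t)^{-2}.
\]

Summing \eqref{eq:zeta} over dyadic ranges of $\ell_t$ shows that $\int_0^P(1+\zeta_t)(1+\ell_t)^{-2}\dd t\le C$. So the expected extra cost per cycle is at most $C$. By \eqref{eq:block}, the average cost of $Z'$ is at most $g+C/P\le\AC(x,\phi)+C/L$.
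\end{proof}

\section{Optimal calendar under a given lot size}
\label{sec:equal}

In this section, we show that a calendar gains nothing by varying only its dates, or only its lot sizes. We then prove Theorem \ref{thm:positive}.

\begin{proposition}\label{prop:equal}
Let a cyclic calendar deliver $n$ lots of total size $nQ$ in each period of length $nT$. Suppose that its lots are all equal, or that its dates are equally spaced. If it has a path with average cost $g<\infty$, then the constant-order calendar $(Q,T)$ has a path with average cost at most $g$.
\end{proposition}

\begin{proof}
Let $Z$ be the given path. For $j=1,\ldots,n$, let $Z^j$ be a copy of $\{Z_{t+jT}:t\ge0\}$ in which the noise before time $jT$ comes from initial randomization and the later noise is $B$. Then
\[
Z^j_t=Y^j_t-X^j_t-\sigma B_t,\qquad Y^j_t=Y_{t+jT}-jQ,
\]
where $X^j$ is absolutely continuous with a rate $\mu^j\in[\underline\mu,\bar\mu]$. At each time, sort the $Y^j_t$ and, separately, the $X^j_t$ in increasing order. Define
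\[
Z^{(j)}_t=Y^{(j)}_t-X^{(j)}_t-\sigma B_t.
\]
For $y\le y'$ and $z\le z'$, convexity gives $h(y-z)+h(y'-z')\le h(y-z')+h(y'-z)$. By Lemma \ref{lem:sort}, sorting only permutes the rates. Hence
\begin{equation}\label{eq:sorted}
\sum_{j=1}^n\big[h(Z^{(j)}_t)+c(\mu^{(j)}_t)\big]\le\sum_{j=1}^n\big[h(Z^j_t)+c(\mu^j_t)\big].
\end{equation}

We have $Y^j_{t+T}=Y^{j+1}_t+Q$, with indices taken modulo $n$. Therefore each $Y^{(j)}$ is nondecreasing and right continuous, and satisfies $Y^{(j)}_{t+T}=Y^{(j)}_t+Q$. If the lots are equal, $Y^{(j)}$ takes values in $Q\Z$. If the dates are equally spaced, it changes only on $\tau_1+T\Z$. In both cases it has exactly one jump, of size $Q$, in every interval $(t,t+T]$.

Thus $Z^{(j)}$, observed from the first jump of $Y^{(j)}$, has the law of a path for $(Q,T)$. Choose $j$ uniformly at random. The average ordering cost is still $(K+kQ)/T$, and \eqref{eq:sorted} shows that the remaining average cost has not increased.
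\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{thm:positive}}]
The lower bounds hold because calendars are feasible for every $L$.

Take $Q/T\in(\underline\mu,\bar\mu)$ and start from $0$. Use the rate $\bar\mu$ when $Z_t>0$ and $\underline\mu$ otherwise. Looking back to the last change of sign and using \eqref{eq:sup}, we see that $Z_t$ has exponential tails, uniformly in $t$. By Lemma \ref{lem:initial}, $\gcon$ is finite. In computing $\gamma_L$ and $\gamma_{L,1}$ we may therefore restrict attention to policies with $\AC\le G:=\bar r-\gcon+1$.

For large $L$, part (1) now follows from Proposition \ref{prop:upper} and Lemma \ref{lem:initial}. Part (2) follows from these results and Proposition \ref{prop:equal}. For the remaining $L$, use $\gamma_L\le\bar r$ and enlarge $C$.
\end{proof}

\section{Irregular calendars}
\label{sec:irregular}

In this section, we prove Theorem \ref{thm:negative}. We first construct a calendar that is nearly constant over windows of three lengths. We then show that a few lot sizes cannot imitate it. Finally we choose $h$ so that every profitable policy must imitate it.

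We use two classical facts about $\alpha$; see \cite{Khinchin}. First, $\|n\alpha\|\ge1/(3n)$ for every $n\ge1$. Second, if $n\ge2$ is a Fibonacci number, then $\|j\alpha\|>\|n\alpha\|$ for $0<j<n$.

Let $\nu_n$ be the measure on $\R$ obtained by placing mass $n^{-2}$ at every point of $(i+j)\alpha+\Z$, for each pair $i,j\in\{0,\ldots,n-1\}$. It has period $1$, with total mass $1$ and $2n-1$ atoms per period. The telescoping sum in the next proof goes back to \cite{Hecke}.

\begin{lemma}\label{lem:calendar}
If $n\ge2$ is a Fibonacci number, then $|\nu_n(s,s+\alpha]-\alpha|\le n^{-2}$ for all $s$.
\end{lemma}

\begin{proof}
The set $(i+j)\alpha+\Z$ has $\lfloor s-(i+j-1)\alpha\rfloor-\lfloor s-(i+j)\alpha\rfloor$ points in $(s,s+\alpha]$. The sum over $i$ telescopes. With $s_j=s-(j-1)\alpha$,
\[
n^2\nu_n(s,s+\alpha]=\sum_{j=0}^{n-1}\big(\lfloor s_j\rfloor-\lfloor s_j-n\alpha\rfloor\big).
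\]
Write $n\alpha=l+e$ with $l\in\Z$ and $|e|=\|n\alpha\|$. The $j$th term equals $l$, unless $s_j$ lies modulo $1$ in a fixed arc of length $|e|$. In that case it equals $l+\operatorname{sgn}e$. By the second fact above, at most one $s_j$ lies in this arc. So the sum takes only the two consecutive values $nl$ and $nl+\operatorname{sgn}e$. Its mean over $s\in[0,1]$ is $n^2\alpha$, and the claim follows.
\end{proof}

Set
\[
(\alpha_1,\beta_1)=(\alpha,\alpha+n^{-2}),\qquad(\alpha_2,\beta_2)=(1-\alpha,1-\alpha+n^{-2}),\qquad(\alpha_3,\beta_3)=(1,1).
\]
Lemma \ref{lem:calendar} and periodicity give
\begin{equation}\label{eq:windows}
\nu_n(s,s+\alpha_j]\le\beta_j\qquad\text{for all $s$ and }j=1,2,3.
\end{equation}
For any deliveries $Y$, we measure the departure from this pattern by
\[
\Delta_\delta(Y,s)=\big|Y(s,s+1-\delta]-1\big|+\sum_{j=1}^2\big(Y(s,s+\alpha_j-\delta]-\beta_j\big)^+.
\]

\begin{lemma}\label{lem:rigid}
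Let $R$ and $J$ be positive integers, and let $n>4R(4R^2)^J$. There is $\eta\in(0,1/10]$ with the following property. Suppose that $Y$ has at most $Rn$ lots in $(0,3]$, and that these have at most $J$ sizes or are equally spaced. Then $\int_0^2\Delta_\delta(Y,s)\dd s\ge\eta$ for all $\delta\in(0,\eta]$.
\end{lemma}

\begin{proof}
If not, there are such deliveries $Y^i$ and numbers $\delta_i\to0$ for which the integrals tend to $0$. Pass to a subsequence along which the number of lots is fixed, their dates converge in $[0,3]$, and their sizes converge in $[0,\infty]$. The limit $Y$ has at most $Rn$ lots, several of which may share a date. Either they have at most $J$ sizes, or their dates form an arithmetic progression.

By Fatou's lemma, $\Delta_0(Y,s)=0$ for almost every $s\in[0,2)$. By right continuity, this holds for every such $s$. In particular, $q(s)=Y(\{s\})$ is finite on $(0,3)$. For $s\in[0,1]$,
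\[
\alpha+n^{-2}\ge Y(s,s+\alpha]=1-Y(s+\alpha,s+1]\ge\alpha-n^{-2}.
\]
The function $s\mapsto Y(s,s+a]$ jumps by $q(s+a)-q(s)$ at $s$. Therefore
\begin{equation}\label{eq:steps}
q(s+1)=q(s)\qquad\text{and}\qquad|q(s+\alpha)-q(s)|\le2n^{-2}\qquad\text{for }s\in(0,1].
\end{equation}
Since $Y(0,1]=1$, some $s^*\in(0,1]$ has $q(s^*)\ge1/(Rn)>2n^{-2}$. By \eqref{eq:steps}, $s^*$, $s^*+\alpha$ and $s^*+1$ are all delivery dates. As $\alpha$ is irrational, the dates do not form an arithmetic progression. So the lots have at most $J$ sizes.

Follow the orbit $s^*,s^*+\alpha,s^*+2\alpha,\ldots$ modulo $1$ in $(0,1]$. It is infinite, so $q$ eventually vanishes on it. By \eqref{eq:steps}, $q$ changes by at most $2n^{-2}$ at each step. Hence $q$ takes at least $q(s^*)n^2/2\ge n/(2R)$ distinct positive values. At most $(4R^2)^J<n/(4R)$ of these values are sums of fewer than $4R^2$ lots. So more than $n/(4R)$ dates carry at least $4R^2$ lots each. This makes more than $Rn$ lots, a contradiction.
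\end{proof}

The next lemma is what turns an expensive inventory level into a constraint on a window.

\begin{lemma}\label{lem:gauss}
Fix $\theta,a,\delta,\Lambda>0$. For all sufficiently small $\sigma>0$,
\[
e^{2\theta^2a/\sigma^2}\,\E\Big[\big((v-2\theta a+\sigma B_a)^+\big)^2\Big]\ge\Lambda(v-\delta)^+\qquad\text{for all }v\in\R.
\]
\end{lemma}

\begin{proof}
Let $v\ge\delta$. On the event $\{\sigma B_a\ge2\theta a-\delta/2\}$, the integrand is at least $(v-\delta/2)^2\ge2\delta(v-\delta)$. As $\sigma\to0$, $\sigma^2$ times the logarithm of the probability of this event tends to $-((2\theta a-\delta/2)^+)^2/(2a)$. This limit is greater than $-2\theta^2a$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{thm:negative}}]
It suffices to prove the theorem for one value of $L_0$, which may depend on $J$ and $\varepsilon$. Rescaling the units of time and money by the same factor changes $L_0$, and it preserves profit rates and the forms of $\mu$ and $h$.

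\medskip\noindent\emph{The instance.}
Put $G=1+1/\varepsilon$ and $R=\lceil72G/\varepsilon\rceil$. Choose a Fibonacci number $n>4R(4R^2)^J$, take $\eta$ from Lemma \ref{lem:rigid}, and set
\[
\delta=\eta/180,\qquad \rho=1-\delta,\qquad a_j=\alpha_j-\delta,\qquad L_0=A=4/\delta,\qquad\underline\mu=\delta.
\]
Choose $\bar\mu$ so large that, for $j=1,2,3$, the number $\omega_j=\frac12(\bar\mu a_j/\alpha_j+\bar\mu-4)$ satisfies
\begin{equation}\label{eq:omega}
1\le\omega_j\le\bar\mu-4\qquad\text{and}\qquad\omega_j^2\alpha_j>\bar\mu^2a_j.
\end{equation}
This is possible because $a_j<\alpha_j$ and $(a_j+\alpha_j)^2>4a_j\alpha_j$. Let
\[
K=\frac\varepsilon{8n},\qquad k=\frac\varepsilon4,\qquad\lambda_0=\frac\varepsilon{4\bar\mu},\qquad
[\underline p,\bar p]=\Big[\frac1{\bar\mu}-\lambda_0,\ \frac1{\underline\mu}-\lambda_0\Big].
\]
With $\mu(p)=1/(p+\lambda_0)$, the revenue rate $1-\lambda_0\mu(p)$ always lies in $[1-\varepsilon/4,1]$. Finally, let $x_0=\rho A+2$ and $x_j=\bar\mu a_j+\beta_j+3\delta$, and define
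\begin{equation}\label{eq:h}
h(z)=\sigma z^2+\frac{(z^-)^2}\sigma+e^{2\rho^2A/\sigma^2}\big((-x_0-z)^+\big)^2+\sum_{j=1}^3e^{2\bar\mu^2a_j/\sigma^2}\big((z-x_j)^+\big)^2.
\end{equation}
This function has the stated properties. We show that both parts of the theorem hold when $\sigma$, the only remaining parameter, is small.

\medskip\noindent(1)
Use the calendar given by $\nu_n$ on $(0,\infty)$. Its ordering cost per unit of time is $(2n-1)K+k\le\varepsilon/2$. By Lemma \ref{lem:initial}, we may start from $Z_0=2\delta$. Use the rate $\bar\mu$ when $Z_t>2\delta$ and $\underline\mu=\delta$ otherwise. It is enough to show that $\sup_t\E h(Z_t)\to0$ as $\sigma\to0$.

Fix $t$, and let $W_u=B_{t-u}-B_t$, which is a Brownian motion on $[0,t]$. Looking back to the last crossing of the level $2\delta$, we obtain
\begin{equation}\label{eq:twosided}
\inf_{0\le u\le t}\big\{2\delta+\lfloor u\rfloor-\delta u+\sigma W_u\big\}\le Z_t\le
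\sup_{0\le u\le t}\big\{2\delta+\nu_n[t-u,t]-\bar\mu u+\sigma W_u\big\}.
\end{equation}
The quantity $2\delta+\lfloor u\rfloor-\delta u$ is at least $\delta u/2$ and at least $\rho u-1$. So \eqref{eq:sup} gives, for $v\ge0$,
\begin{equation}\label{eq:lowertail}
\PP(Z_t<-v)\le e^{-\delta v/\sigma^2},\qquad
\PP(Z_t<-x_0-v)\le e^{-2\rho^2A/\sigma^2}e^{-2\rho(1+v)/\sigma^2}.
\end{equation}

If $Z_t>x_j+v$, then by \eqref{eq:twosided} some $u$ satisfies
\[
\sigma W_u>\bar\mu(a_j+u)+\beta_j+\delta+v-\nu_n[t-u,t].
\]
For $u<\alpha_j$, the right side is at least $\bar\mu a_j+\delta+v+\bar\mu u$, by \eqref{eq:windows}. For $u\ge\alpha_j$, we have $\nu_n[t-u,t]\le u+1\le4u$. The right side is then at least
\[
\bar\mu a_j+(\bar\mu-4)u+v\ge\omega_j(\alpha_j+u)+v.
\]
The last inequality is an equality at $u=\alpha_j$, and it holds for larger $u$ by \eqref{eq:omega}. Apply \eqref{eq:sup} in both cases. By \eqref{eq:omega}, there is $\theta>0$, independent of $\sigma$ and $t$, such that
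\begin{equation}\label{eq:uppertail}
\PP(Z_t>x_j+v)\le e^{-2\bar\mu(\bar\mu a_j+\delta+v)/\sigma^2}+e^{-2\omega_j(\omega_j\alpha_j+v)/\sigma^2}
\le2e^{-2\bar\mu^2a_j/\sigma^2}e^{-(\theta+v)/\sigma^2}.
\end{equation}

By \eqref{eq:lowertail} and \eqref{eq:uppertail}, the expectation of each term in \eqref{eq:h} tends to $0$ with $\sigma$, uniformly in $t$. For small $\sigma$, the average holding/shortage cost is at most $\varepsilon/4$, and the average profit is at least $1-\varepsilon$.

\medskip\noindent(2)
Put $\Lambda=G/\delta$. Let $\sigma$ be so small that $4\delta/\sigma\ge\Lambda$ and that Lemma \ref{lem:gauss} applies with $(\theta,a)=(\bar\mu,a_j)$, $j=1,2,3$, and with $(\theta,a)=(\rho,A)$.

Consider any policy in $\Phi_L$ with $L\ge A$. Whatever the prices,
\begin{align*}
Z_{s+a_j}-x_j&\ge\big(Z_s+Y(s,s+a_j]-\beta_j-3\delta\big)-2\bar\mu a_j-\sigma(B_{s+a_j}-B_s),\\
-x_0-Z_{s+A}&\ge\big(A-2-Z_s-Y(s,s+A]\big)-2\rho A+\sigma(B_{s+A}-B_s).
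\end{align*}
Because $L\ge A$, the first term on each right side is $\F_s$-measurable. Condition on $\F_s$ and apply Lemma \ref{lem:gauss}. Using also $(z^-)^2\ge4\delta(z^--\delta)$, we get
\begin{equation}\label{eq:penalties}
\begin{aligned}
\E h(Z_{s+a_j})&\ge\Lambda\,\E\big(Z_s+Y(s,s+a_j]-\beta_j-4\delta\big)^+,\\
\E h(Z_{s+A})&\ge\Lambda\,\E\big(A-2-Z_s-Y(s,s+A]-\delta\big)^+,\\
\E h(Z_s)&\ge\Lambda\,\E(Z_s^--\delta)^+.
\end{aligned}
\end{equation}

Suppose that the average profit exceeds $-1/\varepsilon$. Then the holding/shortage and ordering costs together have upper long-run average less than $G$. Write $\langle f_s\rangle=t^{-1}\int_0^t\E f_s\dd s$. For all large $t$, \eqref{eq:penalties} gives
\[
\big\langle(Z_s+Y(s,s+a_j]-\beta_j)^+\big\rangle\le5\delta,\qquad
\big\langle A-2-Z_s-Y(s,s+A]\big\rangle\le2\delta,\qquad\langle Z_s^-\rangle\le2\delta.
\]
The first and third inequalities imply
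\begin{equation}\label{eq:over}
\big\langle(Y(s,s+a_j]-\beta_j)^+\big\rangle\le7\delta,\qquad j=1,2,3.
\end{equation}
The first, with $j=3$, also gives $\langle Z_s\rangle\le1+5\delta$. The second then gives $\langle Y(s,s+A]\rangle\ge A-4$.

Since $\int_0^tY(s,s+A]\dd s\le AY_{t+A}$, it follows that $\liminf_t\E Y_t/t\ge1-\delta$. Since $\int_0^tY(s,s+a_3]\dd s\ge a_3Y(1,t]$, we get $\langle Y(s,s+a_3]\rangle\ge1-2\delta$ for large $t$. Combining this with \eqref{eq:over} and the identity $|y|=2y^+-y$, we obtain
\begin{equation}\label{eq:Delta}
\langle\Delta_\delta(Y,s)\rangle\le16\delta+14\delta=30\delta=\eta/6.
\end{equation}
The bound on the ordering cost gives, again for large $t$,
\begin{equation}\label{eq:count}
\langle N(s,s+3]\rangle\le3G/K\le Rn/3.
\end{equation}

Now suppose that the policy uses at most $J$ lot sizes or is equally spaced. By Lemma \ref{lem:rigid}, for all $s$ beyond some deterministic time, almost surely
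\[
1\le\frac{N(s,s+3]}{Rn}+\frac1\eta\int_s^{s+2}\Delta_\delta(Y,u)\dd u.
\]
Take expectations, average over $s\in[0,t]$, and let $t\to\infty$. By \eqref{eq:Delta} and \eqref{eq:count}, we get $1\le1/3+1/3$. This contradiction proves (2).
\end{proof}

\section{Lost sales with linear costs}
\label{sec:lost}

In this section, we prove Theorem \ref{thm:lost}. The relevant windows are now measured in units of stock, and their lengths are the demand sizes. We therefore use $\nu_n$ with the roles of time and quantity exchanged. Positive constants $c$ and $C$ depend only on $b$.

\begin{proof}[\textbf{Proof of Theorem \ref{thm:lost}}]
\emph{Step 1: the cost of a calendar.}
Let a cyclic calendar $Y$, extended periodically to $\R$, have mean delivery rate $\lambda>0$. Let $t$ be uniform on a period and independent of demand. Looking back from $t$, let $\Gamma_j$ be the time since the $j$th most recent customer. Let $D_j$ be the total demand of the $j$ most recent customers, with $D_0=0$. Put
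\[
W_j=Y(t-\Gamma_j,t]-D_{j-1},\qquad w_j=\lambda\Gamma_j-D_{j-1},\qquad j\ge1.
\]
By Lindley's recursion and monotone convergence, the long-run mean inventory is $F(Y)=\E\sup_jW_j$. The mean of $W_j$ over $t$ is $w_j$, so $F(Y)\ge f(\lambda):=\E\sup_jw_j$.

Let $\bar d=(1+\alpha)/2$ be the mean demand rate. If $\lambda\ge\bar d$, then $f(\lambda)=\infty$. If $\lambda<\bar d$, the mean inventory stays bounded, so sales occur at rate $\lambda$. The average cost is then
\begin{equation}\label{eq:lostcost}
F(Y)+b(\bar d-\lambda)+K\cdot(\text{number of lots per unit of time}).
\end{equation}

The function $f$ is finite and convex on $(0,\bar d)$. By monotone convergence, $f(\lambda)/\lambda\to1<b$ as $\lambda\downarrow0$, and $f(\lambda)\to\infty$ as $\lambda\uparrow\bar d$. Hence $f(\lambda)+b(\bar d-\lambda)$ attains its minimum $g_0\in(0,b\bar d)$ at some $\lambda^*\in(0,\bar d)$. It is at least $g_0+c$ outside some compact interval $I\subset(0,\bar d)$. We may therefore assume that $\lambda\in I$.

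Let $j^*$ be the almost surely unique maximizer of $w_j$. As in \cite{GKLSS2016}, we compare the two maxima at this index: $F(Y)-f(\lambda)=\E[\sup_jW_j-W_{j^*}]$. Define
\[
\chi(y,D)=\E\big(Y(t-y/\lambda,t]-D\big)^+-(y-D)^+,\qquad
\chi_{ij}=\chi\big(\lambda(\Gamma_j-\Gamma_i),D_{j-1}-D_{i-1}\big).
\]
If $i<j$ and $j^*\in\{i,j\}$, then $\chi_{ij}$ is the mean over $t$ of $\max\{W_i,W_j\}-W_{j^*}$. Consequently,
\begin{equation}\label{eq:chi}
\E\big[\chi_{12};\,j^*\le2\big]\le F(Y)-f(\lambda)\le\sum_{i<j}\E\big[\chi_{ij};\,j^*\in\{i,j\}\big].
\end{equation}

\medskip\noindent\emph{Step 2: constant orders.}
Let the lot size be $Q$. The event $\{w_j<w_2\text{ for all }j\ge3\}$ implies $j^*\le2$. It is independent of $(\Gamma_2-\Gamma_1,D_1)$, and its probability is at least $c$ for $\lambda\in I$. Also, $\lambda(\Gamma_2-\Gamma_1)$ has density at least $c$ on $[0,2]$. By \eqref{eq:chi},
\[
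F(Y)-f(\lambda)\ge c\int_0^2\big[\chi(y,1)+\chi(y,\alpha)\big]\dd y.
\]
For constant orders, the first term of $\chi(y,D)$ is the linear interpolation of $(y-D)^+$ between multiples of $Q$.

Suppose that $Q\le1$ and $D\in\{1,\alpha\}$, and let $\theta$ be the fractional part of $D/Q$. Then $\chi(\cdot,D)$ is a tent function supported in $[0,2]$, with area $Q^2\theta(1-\theta)/2\ge Q^2\|D/Q\|/4$. If $l$ is an integer nearest to $1/Q$, then $1\le l\le2/Q$ and
\[
\|1/Q\|+\|\alpha/Q\|\ge\|l\alpha\|\ge1/(3l)\ge Q/6.
\]
If instead $Q>1$, then $\chi(y,\alpha)\ge(1-\alpha)y$ on $[0,\alpha]$.

In both cases $F(Y)-f(\lambda)\ge c\min\{Q,1\}^3$. For $K\le1$, the cost \eqref{eq:lostcost} is therefore at least
\[
g_0+c\min\{Q,1\}^3+K\lambda/Q\ge g_0+c_1K^{3/4}.
\]

\medskip\noindent\emph{Step 3: an irregular calendar.}
Take $\lambda=\lambda^*$ and a large Fibonacci number $n$, and put $\epsilon=n^{-2}$. Label the units of stock by $u\ge0$, and deliver unit $u$ at time $\nu_n[0,u]/\lambda$. This is a cyclic calendar with rate $\lambda$ and $(2n-1)\lambda$ lots per unit of time.

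The quantity $(Y(t-y/\lambda,t]-D)^+$ is the measure of the set of $u$ for which units $u$ and $u+D$ both arrive in $(t-y/\lambda,t]$. These two units arrive $\nu_n(u,u+D]/\lambda$ apart. By Fubini's theorem,
\[
\chi(y,D)=\int_0^1\big(y-\nu_n(u,u+D]\big)^+\dd u-(y-D)^+.
\]
Suppose that $D$ is a sum of at most $j$ demand sizes. By Lemma \ref{lem:calendar}, $\nu_n(u,u+D]$ is always within $j\epsilon$ of its mean $D$. So $\chi(y,D)\le j\epsilon$, and $\chi(y,D)=0$ if $|y-D|>j\epsilon$. Since $w_{j^*}\ge w_1\ge0$, it follows from \eqref{eq:chi} and independence that
\[
F(Y)-f(\lambda)\le\sum_{i<j}j\epsilon\,\PP(w_i\ge-j\epsilon)\,\PP(|w_j-w_i|\le j\epsilon).
\]

The random walk $w$ has negative drift, so there is $\vartheta\in(0,1/\lambda)$ with $\varrho=\E e^{\vartheta(w_2-w_1)}<1$. Then $\PP(w_i\ge-j\epsilon)\le Ce^{\vartheta j\epsilon}\varrho^i$. The exponentially tilted density of one step is bounded, and its convolution powers obey the same bound. Hence the density of $w_j-w_i$ at $y$ is at most $Ce^{-\vartheta y}\varrho^{j-i}$. For large $n$,
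\[
F(Y)-f(\lambda)\le C\epsilon^2\sum_{j\ge2}j^3\big(\varrho e^{2\vartheta\epsilon}\big)^j\le Cn^{-4}.
\]

The cost \eqref{eq:lostcost} is thus at most $g_0+Cn^{-4}+2Kn$. For small $K$, choose a Fibonacci number $n\in[K^{-1/5},2K^{-1/5}]$. This gives the bound $g_0+c_2K^{4/5}$.

The calendar is feasible for every lead time. So, for small $K$, the best constant-order calendar misses the optimal cost by at least $c_1K^{3/4}-c_2K^{4/5}>0$, for every $L$.
\end{proof}

\section{Conclusions}
\label{sec:conclusion}

We have added a lead time to the Brownian model of joint pricing and inventory control with a fixed ordering cost. Under Assumptions \ref{ass:mu} and \ref{ass:h}, a firm loses only $O(1/L)$ by fixing a cyclic delivery calendar in advance and responding to demand through its price. If it must use one lot size, it can also take the deliveries to be equally spaced. In general, however, dates and sizes must vary together, and no number of lot sizes is enough for all instances.

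Two questions remain open. We do not know whether the rate $1/L$ is sharp. Nor do we know whether $\gcon=\gcal$ in the Brownian model when the holding and shortage costs are linear.

\appendix
\section{Proof of Lemma \ref{lem:initial}}
\label{app}

Let $Z$ be the given path and $\lambda$ the mean delivery rate, so that $Y_t-\lambda t$ is bounded. If $\lambda\ge\bar\mu$, then $Z_t\ge Z_0-C-\sigma B_t$ for a constant $C$. This gives $\E Z_t^+\to\infty$, which contradicts $g<\infty$. The case $\lambda\le\underline\mu$ is excluded in the same way. Hence $\underline\mu<\lambda<\bar\mu$.

Define
\[
\overline Z_t=x+Y_t-\underline\mu t-\sigma B_t,\qquad\underline Z_t=x+Y_t-\bar\mu t-\sigma B_t.
\]
By Lemma \ref{lem:sort}, the median $Z'$ of $\underline Z,Z,\overline Z$ is a path, and it starts from $x$. Its rate $\mu'$ satisfies, for almost every $t$,
\[
h(Z'_t)+c(\mu'_t)\le h(Z_t)+c(\mu_t)+h(\min\{\overline Z_t,0\})+h(\max\{\underline Z_t,0\})+\bar r\,1_{\{Z'_t\ne Z_t\}}.
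\]
The processes $\overline Z$ and $\underline Z$ are Gaussian, with variance $\sigma^2t$ and with means that tend linearly to $+\infty$ and $-\infty$. So the expectations of the third and fourth terms tend to $0$. For the same reason, for some $\theta>0$,
\[
\PP(Z'_t\ne Z_t)\le\frac{\E|Z_t|}{\theta t}+o(1).
\]
By \eqref{eq:hgrowth}, $\int_0^t\E|Z_u|\dd u=O(t)$. The time average of $\PP(Z'_t\ne Z_t)$ therefore tends to $0$, and the average cost of $Z'$ is at most $g$. \qed

\end{document}
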